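\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,theorem}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bJ}{\boldsymbol{J}}
\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\btheta}{\boldsymbol{\theta}}
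\newcommand{\htheta}{\widehat{\boldsymbol{\theta}}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\distr}{\stackrel{\mathcal{L}}{\longrightarrow}}
\newcommand{\as}{\stackrel{\mathrm{a.s.}}{\longrightarrow}}
\newcommand{\proofend}{\hfill\mbox{$\Box$}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Pro}[Lem]{Proposition.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

\begin{document}

\begin{center}
{\bfseries\Large Least squares estimation for the discretely observed\\[2mm]
subcritical Heston model: an elementary proof}\\[5mm]
Claude. Autonomous unpublished manuscript
\end{center}

{\renewcommand{\thefootnote}{}
\footnotetext{\textit{Mathematics Subject Classifications\/}: 62F12, 60F05, 60H10, 91G70.}
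\footnotetext{\textit{Key words and phrases\/}: Heston model, conditional least squares,
continuous martingale, polynomial eigenfunction.}}

\begin{abstract}
We give a short proof of the theorem of Barczy, Pap and T.~Szab\'o on the strong
consistency and asymptotic normality of conditional least squares estimators in the
discretely observed subcritical Heston model, including the formula for the limit
covariance matrix and its positive definiteness.
The proof uses basic It\^o calculus, and needs neither ergodic theory nor a Lindeberg
condition.
\end{abstract}

\section{Introduction}

The model of Heston \cite{Hes} is a standard description of a log-price $X$ with a
stochastic variance $Y$. It is given by the SDE
\begin{equation}\label{SDE}
 \begin{cases}
  \dd Y_t=(a-bY_t)\,\dd t+\sigma_1\sqrt{Y_t}\,\dd W_t,\\
  \dd X_t=(\alpha-\beta Y_t)\,\dd t
    +\sigma_2\sqrt{Y_t}\bigl(\varrho\,\dd W_t+\sqrt{1-\varrho^2}\,\dd B_t\bigr),
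 \end{cases}\qquad t\geq0,
\end{equation}
with independent standard Wiener processes $W$ and $B$. Our standing assumptions are
\begin{equation}\label{ass}
 a,b,\sigma_1,\sigma_2>0,\qquad \alpha,\beta\in\RR,\qquad |\varrho|<1,\qquad
 (Y_0,X_0)=(y_0,x_0)\in[0,\infty)\times\RR,
\end{equation}
the initial value being non-random. The term subcritical refers to the condition $b>0$.

Overbeck and Ryd\'en \cite{OveRyd} studied conditional least squares estimators (CLSEs)
for the Cox--Ingersoll--Ross process $Y$ alone. Barczy, Pap and T.~Szab\'o
\cite[Theorems 3.2 and 3.4]{BPS} treated the full model, observed at integer times.
They proved that the CLSE of a transformed drift parameter, and the resulting estimator of
$(a,b,\alpha,\beta)$, are strongly consistent and asymptotically normal with an explicit
positive definite covariance matrix. Later, Bolyog and Pap \cite{BolPap} and Ben Alaya et
al.\ \cite{BDF} considered larger classes of affine diffusions, observed continuously or at
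high frequency. In the subcritical case all these works rely on ergodicity, and so does
the general long-time theory of estimating functions for diffusions, see Jacod and
S{\o}rensen \cite{JacSor}.

The purpose of this note is to prove the two theorems of \cite{BPS} more simply.
The estimators, the change of parameters and the final use of the delta method are taken
from that paper. Its three long steps are replaced as follows.
\begin{itemize}
\item In \cite{BPS} the empirical moments of $Y$ are handled by an ergodic theorem for the
 sampled process. This is derived from the stationary Gamma law, the triviality of the tail
 $\sigma$-field (Jin et al.\ \cite{JMRT}), Birkhoff's theorem and a change of the initial
 law. We get the limits from a telescoping sum, directly for the given initial value.
\item In \cite{BPS} the conditional covariances of the residuals are computed entry by
 entry, as integrals of multiplicity up to four, and positive definiteness comes from
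 evaluating and estimating a determinant. We write the vector of residuals as one It\^o
 integral. The covariance is then read off, and it is positive definite because the kernel
 of the integral is an invertible triangular matrix.
\item In \cite{BPS} a central limit theorem for martingale arrays is applied, its
 Lindeberg condition being checked through eighth moments of the residuals. We observe that
 the martingale in question is a continuous martingale sampled at integer times. For these
 the central limit theorem has no such condition, and its proof takes a few lines.
\end{itemize}

The devices themselves are classical. Polynomial eigenfunctions of the generator were used
by Kessler and S{\o}rensen \cite{KesSor} to construct martingale estimating functions; see
also Cuchiero et al.\ \cite{CKT} for moments of polynomial processes. Splitting a sum into a
martingale and a telescoping part is the method of Gordin and Lif\v{s}ic \cite{GorLif}.
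The central limit theorem for continuous martingales (see van Zanten \cite{Zan} for a
general version) is the usual tool when the observations are continuous, and variation of
constants appears, for the two components separately, in \cite{BPS,BDF,BolPap}.

The note is arranged as follows. Section 2 contains the facts we need about the moments of
$Y$ and two standard limit theorems for martingales, all with proofs. In Section 3 we
define the estimators and prove the main results, Theorems \ref{main} and \ref{main2}.
Apart from the existence of the solution of \eqref{SDE} and basic It\^o calculus, we take
for granted only the convergence of $L^2$-bounded martingales, Kronecker's lemma, L\'evy's
continuity theorem, Slutsky's lemma and the delta method.

\section{Preliminaries}

We write $\NN:=\{1,2,\ldots\}$, $\bI_2$ for the $2\times2$ identity matrix, $\otimes$ for
the Kronecker product, and $\|\cdot\|$ for the Euclidean norm of a vector or of the entries
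of a matrix. The arrows $\as$ and $\distr$ stand for almost sure convergence and
convergence in distribution as $n\to\infty$. The filtration $(\cF_t)_{t\geq0}$ is the
augmented one generated by $\bW:=(W,B)^\top$, and $\langle\bM\rangle$ is the matrix of
quadratic covariations of a continuous local martingale $\bM$.

The first equation of \eqref{SDE} has a pathwise unique strong solution, which is
non-negative (Ikeda and Watanabe \cite[Chapter IV, Example 8.2]{IkeWat}), and the second
equation then defines $X$. Put
\[
 \mu:=\frac ab,\qquad \nu:=\frac{\sigma_1^2}{2b},\qquad
 h(r):=\int_0^r\ee^{-bu}\,\dd u=\frac{1-\ee^{-br}}{b}.
\]
The operator $Lf(y):=(a-by)f'(y)+\frac12\sigma_1^2yf''(y)$ satisfies $L1=0$ and
\begin{equation}\label{L}
 Ly^k=kb\bigl[(\mu+(k-1)\nu)y^{k-1}-y^k\bigr],\qquad k\in\NN.
\end{equation}
Thus $L$ is triangular in the basis $1,y,y^2,\ldots$, with distinct diagonal entries
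$0,-b,-2b,\ldots$. Hence for each $k\geq0$ there is a monic polynomial $p_k$ of degree $k$
with $Lp_k=-kb\,p_k$. In particular, $p_0=1$ and $p_1(y)=y-\mu$.

\begin{Pro}\label{moments}
For each $k\in\NN$ we have $\sup_{t\geq0}\EE(Y_t^k)<\infty$ and
\begin{equation}\label{eigen}
 \EE(p_k(Y_{t+r})\mid\cF_t)=\ee^{-kbr}p_k(Y_t),\qquad t,r\geq0.
\end{equation}
For $k=1$ this reads $\EE(Y_{t+r}\mid\cF_t)=\ee^{-br}Y_t+ah(r)$.
\end{Pro}

\noindent{\bf Proof.}
For a polynomial $f$ and $\lambda\in\RR$, It\^o's formula gives
\begin{equation}\label{Ito}
 \ee^{\lambda t}f(Y_t)=f(y_0)+\int_0^t\ee^{\lambda u}(\lambda f+Lf)(Y_u)\,\dd u
  +\sigma_1\int_0^t\ee^{\lambda u}f'(Y_u)\sqrt{Y_u}\,\dd W_u.
\end{equation}
It is enough to bound the moments of order $k\geq2$. Take $f(y)=y^k$ and $\lambda=b$.
The polynomial $bf+Lf$ has leading coefficient $-(k-1)b<0$, so it is bounded above on
$[0,\infty)$ by some $C>0$. Localization and Fatou's lemma yield
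$\ee^{bt}\EE(Y_t^k)\leq y_0^k+C\ee^{bt}/b$, which is the first claim. Consequently the
stochastic integral in \eqref{Ito} is a martingale for all $f$ and $\lambda$, and the choice
$f=p_k$, $\lambda=kb$ gives \eqref{eigen}.
\proofend

\medskip
The next lemma is the only law of large numbers that we use.

\begin{Lem}\label{SLLN}
If $U_i$ is $\cF_i$-measurable for $i\in\NN$ and $\sup_i\EE(U_i^2)<\infty$, then
\[
 \frac1n\sum_{i=1}^n\bigl(U_i-\EE(U_i\mid\cF_{i-1})\bigr)\as0.
\]
\end{Lem}

\noindent{\bf Proof.}
The martingale $\sum_{i=1}^n i^{-1}(U_i-\EE(U_i\mid\cF_{i-1}))$ is bounded in $L^2$, so it
converges almost surely. Apply Kronecker's lemma.
\proofend

\begin{Pro}\label{averages}
For each $k\in\NN$,
\[
 \frac1n\sum_{i=1}^nY_{i-1}^k\as\mu(\mu+\nu)\cdots(\mu+(k-1)\nu).
\]
\end{Pro}

\noindent{\bf Proof.}
We have the identity
\[
 \frac{1-\ee^{-kb}}{n}\sum_{i=1}^np_k(Y_{i-1})
 =\frac1n\sum_{i=1}^n\bigl(p_k(Y_i)-\ee^{-kb}p_k(Y_{i-1})\bigr)
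  +\frac{p_k(y_0)-p_k(Y_n)}{n}.
\]
The first term on the right tends to $0$ almost surely by Proposition \ref{moments} and
Lemma \ref{SLLN}. So does the second, because $\EE\sum_nn^{-2}p_k(Y_n)^2<\infty$.
Hence $\frac1n\sum_{i=1}^nf(Y_{i-1})\as0$ for every linear combination $f$ of
$p_1,p_2,\ldots$. The polynomial $Ly^k$ is such a combination: expand $y^k$ in
$p_0,\ldots,p_k$ and use $Lp_0=0$. By \eqref{L}, this means that
\[
 \frac1n\sum_{i=1}^nY_{i-1}^k-(\mu+(k-1)\nu)\,\frac1n\sum_{i=1}^nY_{i-1}^{k-1}\as0,
\]
and the claim follows by induction on $k$.
\proofend

\medskip
We close the section with the central limit theorem for continuous martingales and its
customary proof.

\begin{Lem}\label{CLT}
Let $\bM$ be a continuous local martingale in $\RR^m$ with $\bM_0=\bzero$. If
$n^{-1}\langle\bM\rangle_n\as\bD$ for a non-random matrix $\bD$, then
$n^{-1/2}\bM_n\distr\cN_m(\bzero,\bD)$.
\end{Lem}

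\noindent{\bf Proof.}
Fix $\bz\in\RR^m$, and put $N:=\bz^\top\bM$, $q:=\bz^\top\bD\bz$ and
$\tau_n:=\inf\{t:\langle N\rangle_t\geq n(q+1)\}$. By It\^o's formula,
\[
 \exp\Bigl(\frac{\ii}{\sqrt n}N_{t\wedge\tau_n}
           +\frac1{2n}\langle N\rangle_{t\wedge\tau_n}\Bigr),\qquad t\geq0,
\]
is a local martingale. Its modulus is at most $\ee^{(q+1)/2}$, so its value $R_n$ at $t=n$
has mean $1$. Almost surely $\tau_n>n$ for all large $n$, whence
$R_n-\ee^{q/2}\exp(\ii N_n/\sqrt n)\as0$. By dominated convergence
$\EE\exp(\ii N_n/\sqrt n)\to\ee^{-q/2}$, and L\'evy's continuity theorem applies.
\proofend

\section{Asymptotics of the CLSE based on discrete time observations}

In terms of $\bZ:=(Y,X)^\top$, equation \eqref{SDE} is
\[
 \dd\bZ_t=\left(\begin{bmatrix}a\\ \alpha\end{bmatrix}-\bA\bZ_t\right)\dd t
          +\sqrt{Y_t}\,\bSigma\,\dd\bW_t,\qquad
 \bA:=\begin{bmatrix}b&0\\ \beta&0\end{bmatrix},\quad
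 \bSigma:=\begin{bmatrix}\sigma_1&0\\ \sigma_2\varrho&\sigma_2\sqrt{1-\varrho^2}\end{bmatrix}.
\]
Since $\bA^2=b\bA$, we have $\ee^{-r\bA}=\bI_2-h(r)\bA$. Define
\[
 \bK(r):=\ee^{-r\bA}\bSigma
 =\begin{bmatrix}\sigma_1\ee^{-br}&0\\
   \sigma_2\varrho-\beta\sigma_1h(r)&\sigma_2\sqrt{1-\varrho^2}\end{bmatrix},\qquad
 \bxi_i:=\int_{i-1}^i\sqrt{Y_u}\,\bK(i-u)\,\dd\bW_u .
\]
It\^o's formula for $\ee^{t\bA}\bZ_t$ gives
$\bZ_i=\ee^{-\bA}\bZ_{i-1}+\int_0^1\ee^{-r\bA}(a,\alpha)^\top\dd r+\bxi_i$, that is,
\begin{equation}\label{regression}
 \begin{bmatrix}Y_i\\ X_i-X_{i-1}\end{bmatrix}
 =\begin{bmatrix}c+dY_{i-1}\\ \gamma+\delta Y_{i-1}\end{bmatrix}+\bxi_i,\qquad i\in\NN,
\end{equation}
where
\begin{equation}\label{parameters}
 c:=ah(1),\qquad d:=\ee^{-b},\qquad
 \gamma:=\alpha-a\beta\int_0^1h(r)\,\dd r,\qquad \delta:=-\beta h(1).
\end{equation}
As $\EE(\bxi_i\mid\cF_{i-1})=\bzero$, the CLSE of $\btheta:=(c,d,\gamma,\delta)^\top$ is the
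minimizer over $\RR^4$ of
\[
 \sum_{i=1}^n\bigl[(Y_i-c-dY_{i-1})^2+(X_i-X_{i-1}-\gamma-\delta Y_{i-1})^2\bigr].
\]
This is a pair of linear regressions on $\bv_i:=(1,Y_{i-1})^\top$, so the CLSE is
\begin{equation}\label{CLSE}
 \htheta_n=(\bI_2\otimes\bG_n^{-1})\,\frac1n\sum_{i=1}^n
   \begin{bmatrix}Y_i\\ X_i-X_{i-1}\end{bmatrix}\otimes\bv_i,
 \qquad \bG_n:=\frac1n\sum_{i=1}^n\bv_i\bv_i^\top,
\end{equation}
whenever $\bG_n$ is invertible. Otherwise we put $\htheta_n:=\bzero$. This convention is
immaterial, since the proof below shows that almost surely $\bG_n$ is invertible for all
large $n$. (In fact, for $n\geq2$ it can be singular only if $Y_1=y_0$, which is a null
event because $Y_1$ has a density \cite[formula (18)]{CIR}. We do not need this.)

\begin{Thm}\label{main}
Under \eqref{ass} we have $\htheta_n\as\btheta$ and
$\sqrt n\,(\htheta_n-\btheta)\distr\cN_4(\bzero,\bE)$, where
\begin{equation}\label{E}
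 \bE:=\bP\otimes
 \begin{bmatrix}
  \frac{a(2a+\sigma_1^2)}{b\sigma_1^2}&-\frac{2a+\sigma_1^2}{\sigma_1^2}\\[1mm]
  -\frac{2a+\sigma_1^2}{\sigma_1^2}&\frac{2b(a+\sigma_1^2)}{a\sigma_1^2}
 \end{bmatrix}
 +\bQ\otimes
 \begin{bmatrix}
  \frac{2a+\sigma_1^2}{\sigma_1^2}&-\frac{2b}{\sigma_1^2}\\[1mm]
  -\frac{2b}{\sigma_1^2}&\frac{2b^2}{a\sigma_1^2}
 \end{bmatrix}
\end{equation}
with
\[
 \bP:=\int_0^1\ee^{-b(1-r)}\bK(r)\bK(r)^\top\dd r,\qquad
 \bQ:=a\int_0^1h(1-r)\bK(r)\bK(r)^\top\dd r.
\]
The matrix $\bE$ is symmetric and positive definite.
\end{Thm}

\noindent{\bf Proof.}
By Proposition \ref{averages},
\begin{equation}\label{GH}
\begin{split}
 \bG_n&\as\bG:=\begin{bmatrix}1&\mu\\ \mu&\mu(\mu+\nu)\end{bmatrix},\\
 \frac1n\sum_{i=1}^nY_{i-1}\bv_i\bv_i^\top
 &\as\bH:=\mu\begin{bmatrix}1&\mu+\nu\\ \mu+\nu&(\mu+\nu)(\mu+2\nu)\end{bmatrix}.
\end{split}
\end{equation}
Both limits are positive definite, as their diagonal entries are positive,
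$\det\bG=\mu\nu$ and $\det\bH=\mu^2\nu(\mu+\nu)$. In particular, almost surely $\bG_n$ is
invertible for all large $n$.

Consider the process
\[
 \bM_t:=\int_0^t\sqrt{Y_u}\,
   \bigl(\bK(\lceil u\rceil-u)\otimes\bv_{\lceil u\rceil}\bigr)\,\dd\bW_u,\qquad t\geq0.
\]
The $4\times2$ integrand is predictable, because $\bv_i$ is $\cF_{i-1}$-measurable.
By Proposition \ref{moments}, $\bM$ is a continuous square-integrable martingale. Its
increments are $\bM_i-\bM_{i-1}=\bxi_i\otimes\bv_i$, so substituting \eqref{regression}
into \eqref{CLSE} gives, whenever $\bG_n$ is invertible,
\begin{equation}\label{error}
 \htheta_n-\btheta=(\bI_2\otimes\bG_n^{-1})\,\frac{\bM_n}{n}.
\end{equation}
The increments of the quadratic variation are
\[
 \bU_i:=\langle\bM\rangle_i-\langle\bM\rangle_{i-1}
 =\left(\int_0^1Y_{i-r}\,\bK(r)\bK(r)^\top\dd r\right)\otimes\bv_i\bv_i^\top .
\]
Hence $\|\bU_i\|^2\leq C\int_0^1Y_{i-r}^2(1+Y_{i-1}^2)^2\,\dd r$ with a constant $C$, and
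Proposition \ref{moments} yields
\begin{equation}\label{U}
 \sup_{i\in\NN}\EE(\|\bU_i\|^2)<\infty,\qquad
 \EE(\bU_i\mid\cF_{i-1})=(Y_{i-1}\bP+\bQ)\otimes\bv_i\bv_i^\top .
\end{equation}
The sequence $\EE(\|\bM_i-\bM_{i-1}\|^2)=\EE(\operatorname{tr}\bU_i)$ is then bounded as
well. We may therefore apply Lemma \ref{SLLN} to the entries of $\bM_i-\bM_{i-1}$ and to
those of $\bU_i$. In view of \eqref{GH} and \eqref{U}, we obtain
\[
 \frac{\bM_n}{n}\as\bzero,\qquad
 \frac{\langle\bM\rangle_n}{n}\as\bD:=\bP\otimes\bH+\bQ\otimes\bG .
\]
By \eqref{error}, the first limit proves strong consistency. The second one, together with
Lemma \ref{CLT} and Slutsky's lemma, shows that $\sqrt n\,(\htheta_n-\btheta)$ converges in
distribution to the centered normal law with covariance matrix
\begin{equation}\label{sandwich}
 (\bI_2\otimes\bG^{-1})\bD(\bI_2\otimes\bG^{-1})
 =\bP\otimes(\bG^{-1}\bH\bG^{-1})+\bQ\otimes\bG^{-1}.
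\end{equation}
This is \eqref{E}, since $\mu=a/b$, $\nu=\sigma_1^2/(2b)$ and
\[
 \bG^{-1}=\frac1\nu\begin{bmatrix}\mu+\nu&-1\\ -1&1/\mu\end{bmatrix},\qquad
 \bG^{-1}\bH\bG^{-1}
 =\frac1\nu\begin{bmatrix}\mu(\mu+\nu)&-(\mu+\nu)\\ -(\mu+\nu)&(\mu+2\nu)/\mu\end{bmatrix}.
\]
Finally, $\bK(r)$ is triangular with non-zero diagonal entries, so $\bK(r)\bK(r)^\top$ is
positive definite for every $r$, and hence so are $\bP$ and $\bQ$. Each summand in
\eqref{sandwich} is thus a Kronecker product of symmetric positive definite matrices, and
is itself symmetric and positive definite.
\proofend

\begin{Rem}
The matrix \eqref{E} is the one in \cite[Theorem 3.2]{BPS}. It is written there with
$\left[\begin{smallmatrix}C_1&C_5\\ C_5&C_3\end{smallmatrix}\right]$ and
$\left[\begin{smallmatrix}C_2&C_6\\ C_6&C_4\end{smallmatrix}\right]$ in place of $\bP$ and
$\bQ$, these two matrices being the slope and the intercept of
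$\EE(\bxi_i\bxi_i^\top\mid\cF_{i-1})$ as an affine function of $Y_{i-1}$. By the It\^o
isometry and Proposition \ref{moments}, this conditional expectation equals
$Y_{i-1}\bP+\bQ$. Taking $i=1$ and varying $y_0$ identifies the coefficients.
The theorem in \cite{BPS} is stated for $y_0>0$, while \eqref{ass} also allows $y_0=0$.
\proofend
\end{Rem}

It remains to return to the original parameters. Formulas \eqref{parameters} define a map
$g(a,b,\alpha,\beta):=\btheta$ from $(0,\infty)^2\times\RR^2$ to the open set
$\Theta:=(0,\infty)\times(0,1)\times\RR^2$. For $d\in(0,1)$ put
\[
 \varphi(d):=\frac{\log d}{1-d},\qquad \psi(d):=\frac{\log d+1-d}{(1-d)^2}.
\]
Since $b=-\log d$, $h(1)=-1/\varphi(d)$ and $\int_0^1h(r)\,\dd r=-\psi(d)/\varphi(d)^2$, the
map $g$ is a bijection, and
\[
 g^{-1}(\btheta)
 =\bigl(-c\,\varphi(d),\ -\log d,\ \gamma+c\delta\,\psi(d),\ \delta\,\varphi(d)\bigr)^\top .
\]
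Following \cite{BPS}, we set
$(\widehat a_n,\widehat b_n,\widehat\alpha_n,\widehat\beta_n)^\top:=g^{-1}(\htheta_n)$ if
$\htheta_n\in\Theta$, and give it the value $\bzero$ otherwise.

\begin{Thm}\label{main2}
Under \eqref{ass}, almost surely $\htheta_n\in\Theta$ for all large $n$. Moreover,
$(\widehat a_n,\widehat b_n,\widehat\alpha_n,\widehat\beta_n)\as(a,b,\alpha,\beta)$ and
\[
 \sqrt n\,\bigl(\widehat a_n-a,\ \widehat b_n-b,\ \widehat\alpha_n-\alpha,\
   \widehat\beta_n-\beta\bigr)^\top\distr\cN_4(\bzero,\bJ\bE\bJ^\top),
\]
where
\[
 \bJ:=\begin{bmatrix}
  -\varphi(d)&-c\,\varphi'(d)&0&0\\
  0&-1/d&0&0\\
  \delta\,\psi(d)&c\delta\,\psi'(d)&1&c\,\psi(d)\\
  0&\delta\,\varphi'(d)&0&\varphi(d)
 \end{bmatrix},\qquad
 \begin{aligned}
  \varphi'(d)&=\frac{\log d-1+d^{-1}}{(1-d)^2},\\
  \psi'(d)&=\frac{2\log d-d+d^{-1}}{(1-d)^3}.
 \end{aligned}
\]
The matrix $\bJ\bE\bJ^\top$ is positive definite.
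\end{Thm}

\noindent{\bf Proof.}
The map $g^{-1}$ is smooth on the open set $\Theta$, which contains $\btheta$, and its
Jacobian matrix at $\btheta$ is $\bJ$. So the almost sure statements follow from
$\htheta_n\as\btheta$, and the limit law follows from Theorem \ref{main} by the delta
method. The last statement holds because $\bE$ is positive definite and
$\det\bJ=\varphi(d)^2/d\neq0$.
\proofend

\end{document}
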